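# Near-Linear Sample Complexity of Label Shift Adaptation for Separated Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for label shift adaptation usually pass through an estimate of the target class proportions, and they inherit the conditioning of that estimation problem. We remove this dependence in the model underlying linear discriminant analysis: $K$ Gaussian classes with a common covariance and pairwise Mahalanobis distance at least $\Delta$, under the 0–1 loss. At fixed $\Delta$, the proportions can require superpolynomially many target samples. We prove that, for fixed $\Delta$ and $\varepsilon$, only $K^{1+o(1)}$ unlabeled samples are needed to estimate the target risk of all classifiers simultaneously within $\varepsilon$, and hence to come within $\varepsilon$ of the Bayes risk. This holds in every dimension and for every target prior, when the class distributions are known or are fitted from polynomially many source labels. For small $\varepsilon$, and sufficiently large $K$ and dimension, we prove a lower bound of order $K\exp(c\log^2(1/\varepsilon)/\Delta^2)$. Our upper bound matches it up to a factor $K^\eta$, for any fixed $\eta>0$, and the constant in the exponential. In contrast, maximum likelihood reweighting needs $K^{2+o(1)}$ samples in the worst case, and regularized discriminative alignment needs at least $K^{2-o(1)}$.

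## 1. Introduction

### 1.1. Background

Under label shift, class proportions change between a labeled source domain and an unlabeled target domain, while the features of each class keep their distribution. The usual remedy estimates the new proportions and then reweights the classifier.

Shi et al. (2026) do this in the latent space of a pretrained network. Their method, RDALS, matches the means of linear discriminant analysis (LDA) projections under a simplex constraint. They show that LDA maximizes the smallest singular value of the moment system among normalized linear summaries, and their excess risk bound scales with its inverse. That singular value is zero whenever the class means are affinely dependent, in particular whenever $K>d+1$ in dimension $d$. This raises a basic question. If a representation only keeps each *pair* of classes apart, how much target data does adaptation need?

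### 1.2. Prior Work

**Moment matching and maximum likelihood.** The bounds for BBSE (Lipton et al., 2018) and RLLS (Azizzadenesheli et al., 2019) involve the smallest singular value of a confusion matrix. For maximum likelihood (Saerens et al., 2002; Alexandari et al., 2020), the smallest eigenvalue of the likelihood Hessian plays this role (Garg et al., 2020). Maity et al. (2022) give nonparametric minimax rates for two classes.

**Gaussian mixtures.** Poor conditioning cannot be avoided in parameter estimation. Different mixtures of $K$ Gaussians can be superpolynomially close in total variation (Anderson et al., 2014), and this happens at every separation $o(\sqrt{\log K})$ (Regev & Vijayaraghavan, 2017). Qiao et al. (2022) treat low dimensions with Fourier filters. Density estimation is much easier and needs no separation (Doss et al., 2023; Do & Dao, 2026).

**Empirical Bayes.** With known class distributions, adaptation is an empirical Bayes problem, closely related to the compound decision problem of Robbins (1951). Classical finite-state bounds have constants that depend on the linear independence of the densities (Van Ryzin, 1966). Under squared loss, the Bayes rule is a function of the mixture density and its gradient, so the prior need not be recovered (Jiang & Zhang, 2009; Saha & Guntuboyina, 2020).

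**The gap.** Classification has no such formula. As we show, a fitted mixture can converge in Hellinger distance while its classifier is always wrong. We know of no earlier adaptation bound that is even polynomial in $K$, uniformly over dimensions and configurations, at constant separation.

### 1.3. Our Method and Contributions

We estimate each proportion only to the precision at which it can affect a classifier. This precision is set by the mass that competes with the class, and it may be far larger than the proportion itself.

**Contributions.** For $\Delta$-separated Gaussian classes with a common covariance, under the 0–1 loss, we prove the following.

(i) *Upper bound.* For fixed $\Delta$ and $\varepsilon$, $K^{1+o(1)}$ target samples give excess risk $\varepsilon$. No condition is placed on the dimension, the LDA spectrum or the target prior (Theorem 4.2 and Corollary 4.3).

(ii) *Lower bound.* The exponent of $K$ is optimal, and so is the form of the dependence on $\varepsilon$ and $\Delta$, in the range given in Theorem 4.4.

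(iii) *Existing estimators.* The worst-case exponent is exactly $2$ for maximum likelihood and at least $2$ for RDALS, even when both know the class distributions (Theorem 4.5).

The construction borrows several devices:

- Gaussian sample splitting;
- unbiased Hermite estimation of smooth approximants (Lepski et al., 1999; Cai & Low, 2011);
- the low rank of moment tensors (Doss et al., 2023);
- extrapolation across levels of added noise (Cook & Stefanski, 1994).

The new step combines them into a summary function whose variance depends only on the *local* number of classes.

## 2. Preliminaries

### 2.1. Basic setting

Let $Z\in\mathbb R^d$ be the output of a fixed feature extractor, and let $Y\in[K]$, $K\ge2$, be the label. Class $j$ has law $P_j$ and density $p_j$ in both domains, and $\mathbb E_j$ denotes expectation under $P_j$. We observe $n_T$ independent points from $Q=\sum_jq_jp_j$, where the probability vector $q$ is unknown. We identify mixtures with their densities.

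For a measurable $f:\mathbb R^d\to[K]$ and $u\in[0,\infty)^K$, put
$$\pi_j(f)=P_j(f=j),\qquad \mathrm{Acc}_u(f)=\sum_ju_j\pi_j(f).$$
The target risk is $1-\mathrm{Acc}_q(f)$. The reweighted classifier $f_u(z)\in\arg\max_ju_jp_j(z)$ maximizes $\mathrm{Acc}_u$. It is the population version of importance-weighted empirical risk minimization. The excess risk is $\mathcal E_q(f)=\mathrm{Acc}_q(f_q)-\mathrm{Acc}_q(f)$.

We write $\gamma_y$ for the law and density of $N(y,I_d)$, and $|\cdot|$ for the Euclidean norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

### 2.2. Separated Gaussian Classes

**Assumption 2.1.** $P_j=N(\mu_j,\Sigma)$ with $\Sigma\succ0$, and $|\Sigma^{-1/2}(\mu_i-\mu_j)|\ge\Delta>0$ for all $i\ne j$.

Except in Corollary 4.3, the $P_j$ are known. After whitening, $P_j=\gamma_{x_j}$ with $|x_i-x_j|\ge\Delta$.

Some assumption on shape is necessary. Take four classes, each uniform on the endpoints of one side of the square $\{\pm1\}^2$. Their covariances are at most $I$, and their means are $\sqrt2$-separated. The two horizontal classes mix to the same law as the two vertical classes, and both mixtures have Bayes risk zero. Every procedure therefore has expected excess risk at least $1/2$ on one of them.

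## 3. Local Alignment for Label Shift

The method chooses a window for each class, builds a summary function on that window, and aggregates the resulting estimates conservatively. Fix $\theta\in(0,1/2]$ and $\eta\in(0,1]$.

### 3.1. Windows

A *pilot* is a function $M=\sum_ia_ip_i$ with every $a_i\ge1/K$. Its *level* and *window* for class $j$ are
$$\tau_j=\inf\{\tau:P_j(M\le\tau p_j)\ge\theta\},\qquad B_j=\{M\le\tau_jp_j\}.\tag{1}$$
We aim to estimate $q_j$ within $O(\theta\tau_j)$. This is enough because a classifier that often recognizes class $j$ must assign it a region whose $M$-mass is at least of order $\tau_j$, and these regions are disjoint.

### 3.2. Local Summary Functions

Fix a class $j$ and a set $B$ with $P_j(B)\ge\theta$. Translate so that $x_j=0$. Set
$$\rho=\frac\eta7,\qquad \alpha=10^{-11}\rho^3,\qquad \nu=\Big\lceil\log\frac{16}{\theta^3}\Big\rceil,\qquad L=\log\frac{2K}\theta+\frac\nu\alpha+\frac{\nu^2}{\alpha^2\Delta^2},$$
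$$R=10\sqrt L,\qquad m=\lceil\rho L\rceil,\qquad s=\frac1{1000L},\qquad b=\sqrt{1-\alpha},\qquad \Gamma=e^{\eta L}.$$

**Splitting.** Given $Z$, draw independent standard Gaussian vectors $G,G'$. For $m\le l\le2m$, form
$$U=\sqrt\alpha\,Z+bG,\qquad V_l=(1-ls)(bZ-\sqrt\alpha\,G)+\sqrt{1-(1-ls)^2}\,G'.$$
If $Z\sim\gamma_x$, then $U\sim\gamma_{\sqrt\alpha x}$ is independent of $V_l\sim\gamma_{b_lx}$, where $b_l=b(1-ls)$.

**Lists.** The stronger observation $V_l$ selects a list of plausible classes. Define
$$S(z)=\{i:p_i(z)\ge e^{-\rho L}p_j(z)\},\qquad B'=B\cap\{z:|\langle z,x_i\rangle|\le\sqrt{2L}\,|x_i|\ \text{for all }i\}.$$

**Radial filter.** The weaker observation $U$ removes the listed classes other than $j$. With $\operatorname{sinc}t=\sin(t)/t$, let
$$g(r)=\operatorname{sinc}(er/\Delta)^\nu\cos(r/R)^{\lceil4\alpha R^2\rceil}.$$
Lemma A.1 constructs a function $\varphi_S$ with $\mathbb E_i\varphi_S(U)=g(|x_i|)$ for $i\in S$. Its second moment is bounded linearly in $|S|$, whatever the dimension.

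**Extrapolation.** A signed combination of noise levels removes the unlisted classes. Define $c_l$ by $(u(2-u))^m=\sum_{l=m}^{2m}c_lu^l$. The randomized summary function is
$$h(Z)=\frac1{\gamma_0(B')}\sum_{l=m}^{2m}c_l\,\mathbf 1_{B'}(V_l)\,\varphi_{S(V_l)}(U).\tag{2}$$

### 3.3. Conservative Estimation of Label Proportions

The pilot must keep $Q(B_j)$ of order at most $\tau_j$. Damped steps of the EM iteration of Saerens et al. (2002) achieve this in most rounds, without having to converge.

**Algorithm 1** (Local alignment)

**Require:** accuracy $\varepsilon$, failure probability $\delta$, exponent $\eta$.

1. Set $\theta=10^{-5}\varepsilon$, $T=\lceil100\log(4K/\delta)\rceil$, $n=\lceil K\Gamma/\theta^2\rceil$ and $a_j^{(1)}=1/K$.
2. For $t=1,\dots,T$, take $n$ fresh target points, with empirical mean $\widehat{\mathbb E}_t$. From $M_t=\sum_ia_i^{(t)}p_i$, compute $\tau_{jt}$ and $B_{jt}$ by (1), and $h_{jt}$ by (2). Record $\widehat{\mathbb E}_th_{jt}$ and update
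$$a_j^{(t+1)}=\tfrac12a_j^{(t)}+\tfrac1K+\widehat{\mathbb E}_t\big[a_j^{(t)}p_j/M_t\big].$$
3. With $\bar\tau_j=T^{-1}\sum_t\tau_{jt}$, set $\hat q_j=\big(\operatorname{median}_t\widehat{\mathbb E}_th_{jt}-10^4\theta\bar\tau_j\big)_+$.

**Ensure:** the vector $\hat q$ and the classifier $f_{\hat q}$.

The entries of $\hat q$ need not sum to one.

## 4. Theoretical results

Assumption 2.1 is in force throughout. All proofs are in Appendix A.

### 4.1. Bias and Variance of the Local Summaries

**Proposition 4.1.** *Suppose $P_j(B)\ge\theta$ and $\sum_ip_i\le kp_j$ on $B$. Then the statistic (2) satisfies $\mathbb E_jh=1$ and*
$$|\mathbb E_ih|\le\theta\big(P_i(B)+1/K\big)\quad(i\ne j),\qquad \mathbb E_ih^2\le k\Gamma\big(P_i(B)+1/K\big)\quad(i\in[K]).$$
*Moreover,*
$$\Gamma\le K^\eta\exp\Big\{C\eta^{-5}\Big(\log\tfrac1\theta+\Delta^{-2}\log^2\tfrac1\theta\Big)\Big\}.\tag{3}$$

### 4.2. Generalization Bound

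**Theorem 4.2.** *Let $\varepsilon,\delta\in(0,1/2]$ and $\eta\in(0,1]$. Algorithm 1 uses at most*
$$K^{1+\eta}\exp\Big\{C\eta^{-5}\Big(\log\frac1\varepsilon+\frac{\log^2(1/\varepsilon)}{\Delta^2}\Big)\Big\}\log\frac K\delta\tag{4}$$
*target points. For every $q$, with probability at least $1-\delta$, we have $\hat q_j\le q_j$ for all $j$, and*
$$0\le\mathrm{Acc}_q(f)-\mathrm{Acc}_{\hat q}(f)\le\varepsilon\quad\text{for every classifier }f.\tag{5}$$
*In particular, $\mathcal E_q(f_{\hat q})\le\varepsilon$.*

For fixed $\varepsilon,\delta,\Delta$, the choice $\eta=(\log K)^{-1/6}$ gives $K\exp(O((\log K)^{5/6}))$ samples.

The uniformity in (5) lets any downstream learner use the weights. A rule that is $\zeta$-optimal for $\mathrm{Acc}_{\hat q}$ within a class $\mathcal F$ is $(\zeta+\varepsilon)$-optimal on the target within $\mathcal F$.

**Corollary 4.3** (Finite source sample). *Suppose that $\Delta$ is known but $\mu_j$ and $\Sigma$ are not. Let $N$ be (4), rounded up, with $\Delta/2$ in place of $\Delta$. Suppose that $n_T\ge N$ and that each class has at least $Cd(d+\log(K/\delta))N/\delta^2$ source examples. Run Algorithm 1 with separation $\Delta/2$, the sample means and the pooled covariance. With probability at least $1-3\delta$, its classifier has excess risk at most $2\varepsilon$.*

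### 4.3. Lower Bounds

**Theorem 4.4.** *There are absolute constants $c,\varepsilon_0>0$ for which the following statements hold, even for procedures that know the $P_j$.*

*(a) Suppose that*
$$\varepsilon\le\varepsilon_0,\qquad \Delta^2\le c\log\tfrac1\varepsilon,\qquad d\ge\log\tfrac1\varepsilon,\qquad K\ge\big(\Delta^{-2}\log\tfrac1\varepsilon\big)^{\log(1/\varepsilon)}.$$
*For some $\Delta$-separated means, attaining excess risk at most $\varepsilon$ with probability $2/3$ for every $q$ requires*
$$n_T\ge cK\exp\big(c\log^2(1/\varepsilon)/\Delta^2\big).$$

*(b) Fix $\Delta$, let $K$ be sufficiently large, and let $d\ge\log K$. For some $\Delta$-separated means, estimating every $q$ to $\ell_1$ error less than $1$ with probability $2/3$ requires*
$$n_T\ge\exp\big(c\,\Delta^{-2}(\log K/\log\log K)^2\big).$$

Part (b) is a version of the known mixture lower bounds cited in Section 1.2, and it is included for comparison. It shows that no analysis that first recovers $q$ in $\ell_1$ can give even a polynomial form of Theorem 4.2.

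### 4.4. Maximum Likelihood and RDALS

Give both methods the exact source distributions. The maximum likelihood estimate $\hat q^{\rm ML}$ maximizes $\sum_t\log\sum_ju_jp_j(Z_t)$ over probability vectors $u$. The RDALS estimate $\hat q^{\rm RD}$ minimizes
$$\Big|W^\top\Big(\sum_ju_jx_j-\bar Z\Big)\Big|+\lambda|u|$$
over the same set. Here $\bar Z$ is the target sample mean, and $W$ holds the $K-1$ normalized LDA directions.

**Theorem 4.5.** *Fix $\Delta>0$ and $\eta\in(0,1)$, and let $K\to\infty$.*

*(a) Let $d=K-1$, $x_i=\Delta e_i$ for $i<K$, $x_K=0$ and $q_K=1$, so that the Bayes risk is zero. If $K\le n_T\le K^{2-\eta}$, then the target risks of $f_{\hat q^{\rm ML}}$ and $f_{\hat q^{\rm RD}}$ tend to $1$ in probability, for any choice of $\lambda\ge0$.*

*(b) If $n_T\ge K^{2+\eta}$, then $\mathcal E_q(f_{\hat q^{\rm ML}})\to0$ in probability, uniformly over $d$, $q$ and all $\Delta$-separated means.*

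In part (a), both estimators spend their unit mass fitting sampling noise with absent classes. This occurs even at $n_T=K^{3/2}$, where the maximum likelihood mixture is Hellinger consistent by (10) below.

## 5. Conclusions

For separated Gaussian classes with a common covariance, adaptation at fixed separation and accuracy needs a nearly linear number of unlabeled samples. In the worst case, maximum likelihood needs nearly quadratically many, and recovering the proportions needs superpolynomially many.

These results concern sample complexity. The constants are large, the source sample size is not optimized, and we make no claim about running time or empirical performance. Whether the factor $K^{o(1)}$ can be removed remains open.

## A. Technical Proofs

Sections A.1–A.2 analyze one summary function, Sections A.3–A.4 analyze the algorithm, and Sections A.5–A.6 prove Theorems 4.4 and 4.5.

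### A.1. Three Lemmas

We use the notation of Section 3.2, with $x_j=0$. The parameter choices give
$$1\le\nu\le\alpha L,\qquad \nu/\Delta\le\alpha\sqrt L,\qquad m\le2\rho L,\qquad b_l\ge0.99.$$
Also $\sum_lc_l=1$ and $\sum_l|c_l|=3^m$. A union bound gives $\beta:=\gamma_0(B')\ge\theta-Ke^{-L}\ge\theta/2$.

The function $g$ is the characteristic function of a sum of independent symmetric uniform and two-point variables. That sum is bounded in absolute value by
$$\Omega:=e\nu/\Delta+\lceil4\alpha R^2\rceil/R\le43\alpha\sqrt L.$$
Hence $g(r)=\sum_{\ell\ge0}g_\ell r^{2\ell}$ with $g_0=1$ and $|g_\ell|\le\Omega^{2\ell}/(2\ell)!$. Since $0<\cos t\le e^{-t^2/2}$ on $[0,1]$,
$$|g(r)|\le e^{-\nu-2\alpha r^2}\qquad(\Delta\le r\le R).\tag{6}$$

**Lemma A.1** (Radial filter). *For each nonempty $S\subseteq[K]$ there is a function $\varphi_S$ whose mean $g_S(x)$ under $\gamma_{\sqrt\alpha x}$ satisfies*
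$$g_S(0)=1,\qquad g_S(x_i)=g(|x_i|)\ \ (i\in S),\qquad |g_S(x)|\le e^{\Omega|x|}\ \ (x\in\mathbb R^d).$$
*Its second moment under $\gamma_{\sqrt\alpha x}$ is at most $2|S|\exp(6\Omega^2/\alpha+\alpha|x|^2/2)$.*

*Proof.* We use standard facts about Hermite polynomials (Janson, 1997). To a symmetric tensor $A$ of order $n$ corresponds a polynomial $H_A$ whose mean under $\gamma_y$ is $\langle A,y^{\otimes n}\rangle$. Under $\gamma_0$ it satisfies $\|H_A\|_2=\sqrt{n!}\,\|A\|_F$ and, by hypercontractivity, $\|H_A\|_4\le3^{n/2}\|H_A\|_2$.

Let $\Pi_\ell$ be the orthogonal projection onto $\operatorname{span}\{x_i^{\otimes\ell}:i\in S\}$, with $\Pi_0=1$. View it as a tensor of order $2\ell$, and let $A_\ell$ be its symmetrization. Then $\|A_\ell\|_F^2\le\operatorname{rank}\Pi_\ell\le|S|$. Define
$$\varphi_S=\sum_{\ell\ge0}g_\ell\,\alpha^{-\ell}H_{A_\ell}.$$
With $w=\Omega\sqrt{3/\alpha}$, the triangle and Cauchy–Schwarz inequalities give
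$$\|\varphi_S\|_4\le\sqrt{|S|}\sum_{n\ge0}\frac{w^n}{\sqrt{n!}}\le\sqrt{|S|}\Big(\sum_n2^{-n}\Big)^{1/2}\Big(\sum_n\frac{(2w^2)^n}{n!}\Big)^{1/2}=\sqrt{2|S|}\,e^{w^2}.$$
For any $\psi$, Cauchy–Schwarz also gives $\int\psi^2\,d\gamma_y\le\|\psi\|_4^2\,e^{|y|^2/2}$. This proves the second moment bound and justifies taking means term by term. Thus
$$g_S(x)=\sum_\ell g_\ell\,\|\Pi_\ell x^{\otimes\ell}\|^2.$$
The remaining claims follow because $\|\Pi_\ell x^{\otimes\ell}\|^2\le|x|^{2\ell}$, with equality at $x=0$ and at $x=x_i$ for $i\in S$. ∎

**Lemma A.2** (Extrapolation). *Let $|x_i|\le R$ and $z\in B'$, and put $\Psi_i(z)=\sum_lc_l\gamma_{b_lx_i}(z)/\gamma_{bx_i}(z)$. Then $|\Psi_i(z)|\le2$. If $i\notin S(z)$, then $|\Psi_i(z)|\le2e^{-1000\alpha L}$.*

*Proof.* Put $y=bx_i$ and $D=|y|^2-\langle y,z\rangle$. For $\xi\sim N(0,1)$ and real $t$,
$$\frac{\gamma_{(1-t)y}(z)}{\gamma_y(z)}=e^{tD-t^2|y|^2/2}=\mathbb E\,e^{t(D+\mathrm i|y|\xi)}.$$
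Therefore $\Psi_i(z)=\mathbb E\,(u(2-u))^m$, where $u=ve^{\mathrm i\psi}$, $v=e^{sD}$ and $\psi=s|y|\xi$.

On $B'$ we have $|D|\le R^2+\sqrt{2L}R\le115L$. So $v\in[0.89,1.13]$ and $|v-1|\ge s|D|/2$. In this range,
$$|2-u|^2\le(2-v)^2+2v\psi^2\le(2-v)^2e^{4\psi^2},\qquad v(2-v)=1-(v-1)^2\le e^{-s^2D^2/4}.$$
Since $2ms^2R^2\le1/4$, it follows that
$$|\Psi_i(z)|\le e^{-ms^2D^2/4}\,\mathbb E\,e^{2ms^2R^2\xi^2}\le2e^{-ms^2D^2/4}.$$
If $i\notin S(z)$, then $\langle x_i,z\rangle<|x_i|^2/2-\rho L$, and so
$$D\ge b(b-\tfrac12)|x_i|^2+b\rho L\ge\rho L/2.$$
In that case $ms^2D^2/4\ge\rho^3L/(16\cdot10^6)\ge1000\alpha L$. ∎

**Lemma A.3** (Shrinking a mean). *For $t\in[0,1]$, $\gamma_{tx_i}(B')\le\beta^{-1}e^{2(1-t)|x_i|^2}P_i(B)$.*

*Proof.* Write $r=|x_i|$. We have $\gamma_{tx_i}=\gamma_{x_i}^t\gamma_0^{1-t}e^{t(1-t)r^2/2}$. By Hölder's inequality,
$$\gamma_{tx_i}(B')\le P_i(B')\big(\beta/P_i(B')\big)^{1-t}e^{(1-t)r^2/2}.$$
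Cauchy–Schwarz gives $\beta^2\le P_i(B')\int\gamma_0^2/\gamma_{x_i}=P_i(B')e^{r^2}$. Hence $\beta/P_i(B')\le e^{r^2}/\beta$, and the claim follows. ∎

### A.2. Proof of Proposition 4.1

By the independence of $U$ and $V_l$,
$$\mathbb E_ih=\beta^{-1}\int_{B'}g_{S(z)}(x_i)\sum_lc_l\gamma_{b_lx_i}(z)\,dz.\tag{7}$$
For $i=j$ this equals $1$.

On $B$, the list contains $j$ and has size at most $ke^{\rho L}$. Write $r=|x_i|$. Minkowski's inequality and Lemma A.1 give
$$\begin{aligned}\mathbb E_ih^2&\le2\beta^{-2}\,9^m\,ke^{\rho L}\,e^{6\Omega^2/\alpha}\,e^{\alpha r^2/2}\max_l\gamma_{b_lx_i}(B')\\&\le ke^{6\rho L}e^{\alpha r^2/2}\max_l\gamma_{b_lx_i}(B').\end{aligned}\tag{8}$$
The second line uses $2\beta^{-2}\le e^\nu\le e^{\alpha L}$, $9^m\le e^{4.4\rho L}$ and $6\Omega^2/\alpha\le12000\alpha L$.

*Bias when $\Delta\le r\le R$.* For every $z\in B'$, we claim that
$$|g_{S(z)}(x_i)\Psi_i(z)|\le2e^{-\nu-2\alpha r^2}.$$
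If $i\in S(z)$, this follows from (6) and Lemma A.2. Otherwise the left side is at most $2e^{\Omega R-1000\alpha L}\le2e^{-570\alpha L}$, while $\nu+2\alpha r^2\le201\alpha L$. This proves the claim.

Insert it in (7) and apply Lemma A.3 with $t=b\ge1-\alpha$:
$$|\mathbb E_ih|\le2\beta^{-2}e^{-\nu}P_i(B)\le\theta P_i(B).$$

*Second moment when $r\le R$.* Since $1-b_l\le\alpha+2ms$, Lemma A.3 gives
$$e^{\alpha r^2/2}\gamma_{b_lx_i}(B')\le e^{251\alpha L+0.4m}P_i(B)\le e^{\rho L}P_i(B).$$
By (8), $\mathbb E_ih^2\le ke^{7\rho L}P_i(B)=k\Gamma P_i(B)$.

*Both bounds when $r>R$.* The slab constraint in $B'$ gives
$$\gamma_{b_lx_i}(B')\le\exp\big(-(0.99r-\sqrt{2L})^2/2\big)\le e^{-r^2/3}.$$
Here $r^2/4\ge25L$ and $\Omega\le r/12$. Hence (8) is at most $k\Gamma e^{-25L}\le k\Gamma/K$, and (7) gives
$$|\mathbb E_ih|\le\beta^{-1}3^me^{\Omega r-r^2/3}\le e^{3\rho L-25L}\le\theta/K.$$

Finally, (3) follows by substituting the definitions of $L$, $\alpha$ and $\nu$ into $\Gamma=e^{\eta L}$. ∎

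### A.3. Proof of Theorem 4.2

**Lemma A.4** (Windows). *For any pilot $M$, we have $\tau_j\ge1/K$, $P_j(B_j)\ge\theta$, and $\sum_ip_i\le K\tau_jp_j$ on $B_j$. Moreover, every classifier $f$ satisfies*
$$\sum_j\tau_j\big(\pi_j(f)-\theta\big)_+\le\int M.\tag{9}$$

*Proof.* The first and third claims follow from $KM\ge\sum_ip_i\ge p_j$. By the definition of a quantile, $P_j(B_j)\ge\theta$ and $P_j(M<\tau_jp_j)\le\theta$. Thus $\int_{\{f=j\}}M\ge\tau_j(\pi_j(f)-\theta)_+$. Sum over $j$. ∎

The update rule keeps $a_j^{(t)}\ge1/K$ and $\sum_ja_j^{(t)}\le4$. So each $M_t$ is a pilot, and Proposition 4.1 applies to $B_{jt}$ with $k=K\tau_{jt}$.

Fix $j$ and put $\kappa_t=\mathbb E_Q[p_j/M_t]$. Markov's inequality gives $Q(B_{jt})\le\tau_{jt}\kappa_t$.

*Most rounds are regular.* Call round $t$ regular if
$$a_j^{(t+1)}\ge\tfrac12a_j^{(t)}\kappa_t\qquad\text{and}\qquad|\widehat{\mathbb E}_th_{jt}-\mathbb E_Qh_{jt}|\le10\sqrt{\mathbb E_Qh_{jt}^2/n}.$$
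Condition on the earlier rounds. The variable $a_j^{(t)}p_j/M_t$ lies in $[0,1]$ and has mean $a_j^{(t)}\kappa_t$. If that mean is at most $2/K$, the first condition is automatic. Otherwise the Chernoff bound shows that it fails with probability at most $e^{-n/(4K)}\le0.01$. By Chebyshev's inequality, the second condition fails with probability at most $0.01$.

By the Azuma–Hoeffding inequality, at most $T/10$ rounds are irregular, except with probability $e^{-2(0.08)^2T}\le\delta/K$. We work on the event that this holds for every $j$.

*Most regular rounds have a good window.* Let $J$ be the number of regular rounds with $\kappa_t>2000$. Every round multiplies $a_j$ by at least $1/2$, so
$$4\ge a_j^{(T+1)}\ge K^{-1}2^{-T}2000^J.$$
Since $4K\le e^{T/100}$, we obtain $2000^J\le2.03^T$. Thus $J\le T/10$.

At least $0.8T$ rounds are therefore regular and have $Q(B_{jt})+1/K\le2001\tau_{jt}$. In these rounds, Proposition 4.1 gives
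$$|\widehat{\mathbb E}_th_{jt}-q_j|\le2001\,\theta\tau_{jt}+10\tau_{jt}\sqrt{2001K\Gamma/n}\le2500\,\theta\tau_{jt}.$$

*Aggregation.* At most $T/4$ rounds have $\tau_{jt}>4\bar\tau_j$. So more than half of the estimates lie within $10^4\theta\bar\tau_j$ of $q_j$, and so does their median. It follows that
$$0\le q_j-\hat q_j\le\min\{q_j,\ 2\cdot10^4\theta\bar\tau_j\}.$$
Use $\pi_j\le\theta+(\pi_j-\theta)_+$ and average (9) over $t$. For every $f$,
$$0\le\sum_j(q_j-\hat q_j)\pi_j(f)\le\theta+8\cdot10^4\theta\le\varepsilon.$$
This is (5). It implies
$$\mathrm{Acc}_q(f_q)\le\mathrm{Acc}_{\hat q}(f_q)+\varepsilon\le\mathrm{Acc}_{\hat q}(f_{\hat q})+\varepsilon\le\mathrm{Acc}_q(f_{\hat q})+\varepsilon.$$
By (3), the total sample size $nT$ is at most (4). ∎

### A.4. Proof of Corollary 4.3

Work in coordinates where $\Sigma=I$, and let $n_0$ be the smallest class count. Gaussian concentration for sample means and covariances (Vershynin, 2018) gives, with probability at least $1-\delta$,
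$$\max_j|\hat\mu_j-\mu_j|\le u,\qquad\|\hat\Sigma-I\|_{\rm op}\le u,\qquad u=C\sqrt{(d+\log(K/\delta))/n_0}.$$
By hypothesis $du^2\le c'\delta^2/N$, where $c'$ can be made an arbitrarily small absolute constant. Taking $C\ge2$ in (4), we also have $N\ge\max\{\varepsilon^{-2},\Delta^{-2}\}$.

The fitted classes $\hat P_j$ are therefore separated by at least $(\Delta-2u)/\sqrt{1+u}\ge\Delta/2$, and $\mathrm{KL}(P_j\|\hat P_j)\le Cdu^2$. Convexity of KL and Pinsker's inequality have two consequences:

- $N$ draws from $Q$ are within total variation $\delta$ of $N$ draws from $\sum_jq_j\hat P_j$.
- The accuracy of any classifier differs between the two models by at most $\varepsilon/2$.

Apply Theorem 4.2 in the fitted model, conditionally on the source sample. ∎

### A.5. Proof of Theorem 4.4

We begin with moment matching, as in the mixture lower bounds of Section 1.2. We then concentrate the two priors so that confusing them has a substantial cost in classification. The letters $m,k,\beta$ are local to this section.

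**Lemma A.5.** *Let $m\ge35000\Delta^2$ be a positive integer, and let $k$ be the largest odd integer at most $m/(5000\Delta^2)$. There are $(14k)^m$ means in $\mathbb R^m$ that are $\Delta$-separated, and priors $q,q'$ with disjoint supports, such that*
$$\mathrm{TV}(Q,Q')\le4^{-mk},\qquad\mathcal E_q(f)+\mathcal E_{q'}(f)\ge e^{-C_1m}\quad\text{for every }f.$$
*Here $C_1\ge1$ is absolute, and $f$ may also output labels outside these classes.*

*Proof.* By a volume bound, a ball of radius $14k\Delta$ contains $(14k)^m$ points that are $\Delta$-separated. The polynomials of degree at most $4mk$ form a space of dimension
$$\binom{4mk+m}m\le(e(4k+1))^m<(14k)^m.$$
So some nonzero signed measure $\sum_ia_i\delta_{x_i}$ on these points annihilates all of them. Normalize, relabel and translate so that $a_1=\max_i|a_i|=1$ and $x_1=0$. Then $|x_i|\le D:=28k\Delta$.

*Concentration.* Let $T_k$ be the Chebyshev polynomial. Put $t_i=|x_i|/D$ and
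$$w_i=a_i\big(T_k(t_i)/(kt_i)\big)^{2m}.$$
Since $k$ is odd, the multiplier is a polynomial in $x_i$ of degree at most $2mk$, equal to $1$ at the origin. Thus $w_1=1$, and $w$ annihilates polynomials of degree at most $2mk$. Since $|T_k(t)|\le\min\{1,kt\}$ on $[0,1]$, we also have $|w_i|\le\min\{1,(28\Delta/|x_i|)^{2m}\}$.

For $u\ge1$, at most $(3u)^m$ points lie within $u\Delta$ of the origin. Take $u_0=20000$ and $A=(3u_0)^m$. Summing over dyadic shells gives
$$\sum_{|x_i|>u_0\Delta}|w_i|\le\sum_{l\ge0}\Big(\frac{6\cdot28^2}{2^lu_0}\Big)^m\le\frac12.$$
Hence $\|w\|_1\le2A$. Because $\sum_iw_i=0$ and $w_1=1$, some index, say $2$, has $|x_2|\le u_0\Delta$ and $w_2\le-1/(2A)$. Define $q=2w_+/\|w\|_1$ and $q'=2w_-/\|w\|_1$. Then $q_1,q_2'\ge1/(2A^2)$.

*Indistinguishability.* We have $eD^2/(2mk)\le1/4$. Therefore
$$\|Q-Q'\|_1^2\le\int\frac{(Q-Q')^2}{\gamma_0}=\sum_{\ell>2mk}\frac{\|\sum_i(q_i-q_i')x_i^{\otimes\ell}\|^2}{\ell!}\le4\sum_{\ell>2mk}\Big(\frac{eD^2}\ell\Big)^\ell\le4\cdot4^{-2mk}.$$

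*Excess risk.* Put $F=\max_iq_ip_i$ and $F'=\max_iq_i'p_i$. The two Bayes accuracies sum to $\int(F+F')$. The supports are disjoint, so $\mathrm{Acc}_q(f)+\mathrm{Acc}_{q'}(f)\le\int\max(F,F')$. The sum of the excess risks is thus at least
$$\int\min(F,F')\ge\frac1{2A^2}\int\min(p_1,p_2)\ge\frac1{4A^2}\Big(\int\sqrt{p_1p_2}\Big)^2\ge\frac{e^{-u_0^2\Delta^2/4}}{4A^2}\ge e^{-C_1m}.\qquad∎$$

In this lemma, $k\ge7$ and $k\ge m/(10^4\Delta^2)$.

*Proof of part (a).* Take $m=\lfloor\log(1/\varepsilon)/(2C_1)\rfloor$. For small enough $c$ and $\varepsilon_0$, Lemma A.5 applies, and
$$\frac{\log(1/\varepsilon)}{4C_1}\le m\le d,\qquad(14k)^m\le K,\qquad\beta:=e^{-C_1m}\ge400\varepsilon.$$
Make $J=\lfloor K/(14k)^m\rfloor$ translated copies of the configuration. Place them so far apart that each has its own region, disjoint from the others, with probability at least $1-\varepsilon$ under each of its classes. Put any remaining classes far away, with weight zero.

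For $\sigma\in\{0,1\}^J$, give copy $t$ the weights $q/J$ or $q'/J$ according to $\sigma_t$. Let $E_t(\sigma_t,f)\ge0$ be the excess risk of $f$ for copy $t$ alone. Using each copy's Bayes rule on its region shows that the overall excess risk is at least $J^{-1}\sum_tE_t(\sigma_t,f)-\varepsilon$.

Let $\hat\sigma_t$ minimize $E_t(\cdot,f)$. If $\hat\sigma_t\ne\sigma_t$, then $E_t(\sigma_t,f)\ge\beta/2$. So excess risk at most $\varepsilon$ implies that at most a fraction $4\varepsilon/\beta\le0.01$ of the bits are wrong. A procedure that succeeds with probability $2/3$ thus has an expected fraction of wrong bits below $0.35$.

Flipping one bit changes the law of the sample by at most $n_T4^{-mk}/J$ in total variation. For uniform $\sigma$, each bit is therefore wrong with probability at least $\frac12(1-n_T4^{-mk}/J)$. Consequently,
$$n_T\ge0.3\,J\,4^{mk}\ge0.15\,K\Big(\frac{4^k}{14k}\Big)^m\ge0.15\,K\,2^{mk}.$$
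Since $mk\ge m^2/(10^4\Delta^2)$, the claim follows. ∎

*Proof of part (b).* Take one copy with $m=\lfloor\log K/(2\log\log K)\rfloor$. For large $K$, the lemma applies and $(14k)^m\le(\log^2K)^m\le K$. Since $\|q-q'\|_1=2$, a successful estimator distinguishes $Q$ from $Q'$. This forces $n_T4^{-mk}\ge1/3$. ∎

### A.6. Proof of Theorem 4.5

Write $n=n_T$, and let $\widehat{\mathbb E}$ be the empirical mean. In part (a), constants may depend on $\Delta$ and $\eta$.

*Part (a), maximum likelihood.* Abbreviate $u=\hat q^{\rm ML}$. For $t\le n$ and $i<K$, let
$$X_{ti}=p_i(Z_t)/p_K(Z_t)-1=e^{\Delta Z_{ti}-\Delta^2/2}-1.$$
These variables are i.i.d., centered and nondegenerate, with all moments finite. Put
$$\bar X_i=\widehat{\mathbb E}X_i,\qquad S_t=\sum_{i<K}u_iX_{ti}>-1,\qquad Y_t=\sum_{i<K}X_{ti}\mathbf 1\{\bar X_i>0\}.$$

Suppose $u_K>0$. The first-order conditions give $\widehat{\mathbb E}[X_i/(1+S)]\le0$ for all $i<K$, with equality when $u_i>0$. Hence $\widehat{\mathbb E}[S/(1+S)]=0$, and
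$$\widehat{\mathbb E}\frac1{1+S}=1,\qquad\widehat{\mathbb E}\frac{S^2}{1+S}=\widehat{\mathbb E}S\le\max_i(\bar X_i)_+,\qquad\widehat{\mathbb E}\frac Y{1+S}\le0.$$
By Cauchy–Schwarz,
$$\sum_i(\bar X_i)_+=\widehat{\mathbb E}Y\le\widehat{\mathbb E}\frac{YS}{1+S}\le\max_t|Y_t|\cdot\max_i(\bar X_i)_+^{1/2}.$$

The variables $\sqrt n\,\bar X_i$ have fixed variance and bounded fourth moment, so $\mathbb E(\bar X_i)_+\asymp n^{-1/2}$. By Chebyshev's inequality, the left side is at least $cK/\sqrt n$ with probability tending to one.

For fixed $t$, the summands of $Y_t$ are independent and have bounded moments of each order. By exchangeability in $t$, each has mean $\mathbb E(\bar X_i)_+$. Thus $\mathbb EY_t=O(K/\sqrt n)=O(\sqrt K)$.

Set $\zeta=\eta/7$. Rosenthal's inequality with a large fixed exponent and a union bound give, with probability tending to one,
$$\max_t|Y_t|\le K^{1/2+\zeta},\qquad\max_i|\bar X_i|\le K^\zeta/\sqrt n.$$
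Together these bounds force $n\ge c^4K^{2-6\zeta}$, which contradicts $n\le K^{2-\eta}$ for large $K$. So $u_K=0$ with probability tending to one, and then $f_u$ never predicts class $K$.

*Part (a), RDALS.* Abbreviate $u=\hat q^{\rm RD}$. The within-class covariance is $I$ and $d=K-1$, so $W$ is orthogonal. The objective is
$$\Big(\sum_{i<K}(\Delta u_i-\bar Z_i)^2\Big)^{1/2}+\lambda|u|.$$
With probability tending to one, at least $K/10$ indices have $\bar Z_i\ge n^{-1/2}$. At most $\Delta\sqrt n=o(K)$ indices have $\Delta u_i\ge n^{-1/2}$. Hence at least $K/20$ indices have $\bar Z_i>\Delta u_i$.

Each such index has $u_i\ge u_K$. Otherwise, moving a little mass from class $K$ to class $i$ would strictly reduce the first term without increasing the second.

If $u_K=0$, class $K$ is never predicted. If $u_K>0$, predicting it requires $z_i\le\Delta/2$ at all these indices. This has $P_K$-probability at most $\Pr(N(0,1)\le\Delta/2)^{K/20}\to0$.

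*Part (b).* Put $q'=\hat q^{\rm ML}$, $Q'=\sum_jq_j'p_j$ and $H^2(F,F')=\int(\sqrt F-\sqrt{F'})^2$. We first give the standard bracketing bound.

Round $q'$ upward to $u\in\{0,1/n,\dots,1\}^K$. Then $Q_u=\sum_ju_jp_j$ dominates $Q'$, has mass at most $1+K/n$, and satisfies $H^2(Q_u,Q')\le K/n$. It also satisfies $\prod_tQ_u(Z_t)/Q(Z_t)\ge1$. For each fixed grid point of mass at most $1+K/n$, Markov's inequality gives
$$\Pr\Big(\prod_t\frac{Q_u(Z_t)}{Q(Z_t)}\ge1\Big)\le\Big(\int\sqrt{Q_uQ}\Big)^n\le e^{K/2-nH^2(Q_u,Q)/2}.$$
A union bound over the grid yields, with probability at least $1-1/n$,
$$H^2(Q,Q')\le CK\log(n)/n.\tag{10}$$

Now fix $\theta$, and take the pilot $M=Q+Q'+K^{-1}\sum_ip_i$, which has mass $3$. Its windows satisfy $Q(B_j)+Q'(B_j)\le\tau_j$. Apply Proposition 4.1 with $\eta/2$ in place of $\eta$. The absolute biases of $h$ under $Q$ and $Q'$ sum to at most $3\theta\tau_j$, and its second moments sum to at most $3K\Gamma\tau_j^2$. By Cauchy–Schwarz,
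$$|\mathbb E_Qh-\mathbb E_{Q'}h|\le H(Q,Q')\sqrt{2\mathbb E_Qh^2+2\mathbb E_{Q'}h^2}.$$
Hence $|q_j-q_j'|\le3\tau_j\big(\theta+\sqrt{K\Gamma}\,H(Q,Q')\big)$, and (9) gives
$$\sup_f|\mathrm{Acc}_q(f)-\mathrm{Acc}_{q'}(f)|\le11\theta+9\sqrt{K\Gamma}\,H(Q,Q').$$
By (3), $\Gamma=O(K^{\eta/2})$ for fixed $\theta,\Delta,\eta$. So (10) shows that the last term tends to zero in probability when $n\ge K^{2+\eta}$, uniformly over $d$, $q$ and the means. The excess risk of $f_{q'}$ is at most twice this supremum, and $\theta$ is arbitrary. ∎
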